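# Pairwise Comparisons and Consistency: Tight Bounds under Limited Memory

Claude

*Autonomous unpublished manuscript*

Benaïm, Hofbauer, and Sorin proposed, for games with a large number $N$ of moves, a variant of smooth fictitious play that makes one pairwise comparison of average payoffs per stage. We determine, up to a constant factor, how many comparisons $\eta$-consistency requires against arbitrary opponents. The player has $m$ bits of memory. He observes only the differences of average payoffs that he asks for, to $b$ binary digits, and the record of these averages is not counted in his memory. For fixed $\eta\in(0,1/2]$ and $\gamma\in(0,1)$, large $N$, and $(\log N)^6\le b\le m\le N^{1-\gamma}$, the answer is of order $\log N/\log b$. In particular, polylogarithmic memory and precision suffice with order $\log N/\log\log N$ comparisons per stage. The strategy that achieves this uses the low-order digits of the average payoffs as storage, although the opponent controls them. The guarantee is asymptotic in the number of stages.

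*Key words*: consistency; no regret; smooth fictitious play; pairwise comparisons; finite automata; lower bounds

*MSC2020 subject classification*: 91A26, 91A20, 68Q17, 68Q32

## 1. Introduction.

In Benaïm et al. [3], henceforth BHS, stochastic approximation is used to recover the consistency of smooth fictitious play (Fudenberg and Levine [9]). In the logit version, move $j$ is chosen at stage $n+1$ with probability proportional to $\exp(u_n(j)/\varepsilon)$, where $u_n(j)$ is its payoff against the empirical distribution of the opponent's moves. Section 6.4 of BHS points out that this cannot be computed when the number $N$ of moves is very large. It suggests a Metropolis rule, which remembers only the last move $i$ and evaluates at each stage a single difference

$$u_n(j)-u_n(i).\tag{1}$$

Theorem 6.7 of BHS asserts that this rule is still $\eta$-consistent for small $\varepsilon$. That assertion fails, already with two moves (§2.3). This leaves open the question behind it: can a player with little memory be consistent while evaluating only a few of the differences (1) per stage? The restriction on memory is essential. Since $u_n$ varies slowly, a player able to store $N$ numbers could keep a copy of it and refresh one entry per stage.

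We show that the answer is positive, and we find the order of the number of comparisons needed. With polylogarithmic memory and polylogarithmically many digits per comparison, order $\log N/\log\log N$ comparisons suffice. At this precision, that order remains necessary even with $N^{1-\gamma}$ bits of memory.

Rules of the Metropolis type were studied further by Benaïm and Raimond [2], Faure and Roth [8], and Bravo and Faure [5], with the emphasis on limit sets of empirical frequencies. Lehrer and Solan [12] treat approachability by strategies with bounded memory. Closer to our question is the work on the memory needed by a player who sees only the *current* payoff vector (Srinivas et al. [18], Peng and Zhang [16]). For payoff sequences fixed in advance, two queries per stage and polylogarithmic memory suffice (Braverman et al. [4]). Against an opponent who reacts to past moves, Peng and Rubinstein [15] show that about $\sqrt N$ memory is necessary and sufficient. Hazan and Koren [10] obtain polylogarithmic time per stage from a best reply oracle, working with a pool of about $\sqrt N$ moves.

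Access to the *average* payoffs does not seem to help much at first sight. Bringmann and Larsen [6] prove that sampling from a read-only array of $N$ weights, with $r$ extra bits and in time $t$, requires $rt=\Omega(N)$. We prove a similar bound for consistency itself when comparisons have a bounded number of digits.

Our strategy escapes this obstruction because the array $u_n$ is not really read-only. Let the player give a smooth best reply to $u_n+\theta$, where $\theta$ is a very small offset of his choice. The moves among which he has to randomize are then almost tied for $u_n+\theta$. For two such moves, the difference (1) is almost $\theta(i)-\theta(j)$. Thus, to make the player randomize, the opponent has to write $\theta$ into the average payoffs. We let $\theta$ encode a rapidly mixing graph on the almost tied moves, and the player samples by walking on this graph. Most of the work consists in making $\theta$ recoverable from $u_n$ and a few bits, and in changing it rarely enough.

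Section 2 gives the model and the results. The strategy is constructed in §3, and the lower bounds are proved in §4.

## 2. General framework and main results.

### 2.1. Comparison automata.

Player 1 has the set of moves $I=\{0,\dots,N-1\}$, with $N\ge2$. His opponent has a finite set of moves $L$, and $U\colon I\times L\to[0,1]$ is the payoff of player 1. The moves at stage $n$ are $i_n$ and $l_n$. Set $u_0=0$ and

$$g_n=U(\cdot,l_n),\qquad u_n=\frac1n\sum_{t=1}^n g_t,\qquad e_n=\max_j u_n(j)-\frac1n\sum_{t=1}^n g_t(i_t).$$

Thus $e_n$ is the average regret. For $n<n'$ one has

$$\|u_{n'}-u_n\|_\infty\le (n'-n)/n'.\tag{2}$$

Logarithms are to base 2. For $v\in\mathbb R^I$, we write $|v|$ for the $\ell^1$ norm, $\operatorname{osc}(v)=\max v-\min v$, and $\Delta_j(v)=\max v-v(j)$. Note that

$$|\Delta_j(v)-\Delta_j(v')|\le\operatorname{osc}(v-v').\tag{3}$$

**Definition 2.1.** Let $q,b,m$ be positive integers. A *$(q,b,m)$-automaton* has at most $2^m$ states. At stage $n+1$, using its current state and fresh random coins, it makes at most $q$ successive, possibly adaptive, *comparisons*. In each of them it names a pair $(i,j)$ and receives a multiple of $2^{-b}$ within $2^{1-b}$ of $u_n(i)-u_n(j)$. It then chooses $i_{n+1}$ and its next state. It receives no other information.

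An *error rule* selects the answers among the admissible ones, as a function of what has happened before. As usual, $l_{n+1}$ is conditionally independent of the coins of stage $n+1$, given the past.

**Definition 2.2.** An automaton is *$\eta$-consistent* if $\limsup_n e_n\le\eta$ a.s. for every game as above, every strategy of the opponent, and every error rule.

**Remark.** An answer admissible for $b'>b$ becomes admissible for $b$ when rounded to the nearest multiple of $2^{-b}$. Hence the existence of an $\eta$-consistent automaton is monotone in each of $q$, $b$, and $m$.

### 2.2. Results.

**Theorem 2.3.** *Let $0<\eta\le1/2$, $1\le q\le\log N$, and $\Lambda=\eta^{-1}\log(N/\eta)$. There is an $\eta$-consistent $(q,b,m)$-automaton with*

$$b\le C\Lambda^3(N/\eta)^{1/(q+1)},\qquad m\le C\Lambda^5(N/\eta)^{1/(q+1)},$$

*where $C$ is an absolute constant. It remains $\eta$-consistent if the opponent observes its state before each stage.*

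Both lower bounds hold in a single game, which the player may know:

$$L=\{0,1\}^I,\qquad U(i,l)=l(i).\tag{4}$$

They also hold if the automaton is told the stage number.

**Theorem 2.4.** *Let $0<\gamma<1$ and let $N$ be large enough, depending on $\gamma$. Assume that $b\ge2$ and*

$$m\le N^{1-\gamma},\qquad q\log b\le\frac{\gamma^2}{5000}\log N.$$

*For every $(q,b,m)$-automaton and every error rule, the opponent has a strategy in the game* (4) *such that $\liminf_n\mathsf E(e_n)\ge3/4$.*

Since $e_n\le1$, Fatou's lemma shows that such an automaton is not $\eta$-consistent for any $\eta<3/4$.

**Corollary 2.5.** *Fix $0<\eta\le1/2$ and $0<\gamma<1$. Let $N$ be large enough and $(\log N)^6\le b\le m\le N^{1-\gamma}$. The least $q$ for which an $\eta$-consistent $(q,b,m)$-automaton exists satisfies*

$$\frac{\gamma^2}{5000}\,\frac{\log N}{\log b}\;<\;q\;\le\;7\,\frac{\log N}{\log b}.$$

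**Proof.** The first inequality is Theorem 2.4. For the second, apply Theorem 2.3 with $q=\lfloor7\log N/\log b\rfloor$. Then $N^{1/(q+1)}\le b^{1/7}$, and $C\Lambda^5/\eta\le(\log N)^{36/7}\le b^{6/7}$ for large $N$. □

The last result shows that the low-order digits are indispensable.

**Theorem 2.6.** *Assume that $qm2^b\le10^{-6}N$. For every $(q,b,m)$-automaton, there are an error rule and a strategy of the opponent in the game* (4) *such that $\liminf_n\mathsf E(e_n)\ge3/4$.*

Hence, if $q$ and $m$ are polylogarithmic, comparisons must be accurate to $N^{-1+o(1)}$, even to keep the regret below $1/2$.

### 2.3. An example.

Let $I=L=\{0,1\}$ and $U(i,l)=\mathbf 1_{\{i=l\}}$. The rule of BHS, §6.4, switches from $i$ to the other move $j$ with probability $\min[1,\exp((u_n(j)-u_n(i))/\varepsilon)]$.

Let the opponent play $0$ at odd stages and $1$ at even stages. Then $u_n(0)-u_n(1)$ is $1/n$ for odd $n$ and $0$ for even $n$. If $i_n\ne l_n$, the player switches with probability one, so that $i_{n+1}\ne l_{n+1}$. If $n$ is odd and $i_n=l_n$, he matches again with probability $\exp(-1/(\varepsilon n))$. The product of these numbers is zero. Hence his payoff is a.s. eventually zero, and $e_n\to1/2$ for every $\varepsilon>0$.

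The averaging argument given for Theorem 6.7 of BHS controls the frequencies of the player's moves, but not their correlation with those of the opponent.

## 3. Consistency with few comparisons: A potential approach.

This section proves Theorem 2.3. Set

$$\varepsilon=1/\lceil40q/\eta\rceil,\qquad\beta=1+\varepsilon,\qquad D=\lceil(4N/\eta)^{1/(q+1)}\rceil.$$

Let $K$ be the least integer with $N\beta^{-K}\le\varepsilon$, and define

$$M=\frac{256KN^{D+1}}{\varepsilon},\qquad s_k=M^{-k},\qquad\mu_k=\frac{s_k}{8N},\qquad h=\frac{\mu_K}8,\qquad\delta=\frac h{16N}.$$

Let $b$ be the least integer with $2^{1-b}\le\delta$, so that all answers are accurate to $\delta$. One has $K=O(\Lambda^2)$ and $\log M=O(D\Lambda)$. Hence $b=O(D\Lambda^3)$, as required.

### 3.1. Levels and offsets.

In §§3.1–3.3 we fix a vector $x\in\mathbb R^I$, a vector $u\in[0,1]^I$ with

$$\operatorname{osc}(u-x)\le2h,\tag{5}$$

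and *thresholds*

$$\tau_k\in\Gamma_k=\{4N\mu_k,(4N+1)\mu_k,\dots,8N\mu_k\}\subset[s_k/2,s_k],\qquad1\le k\le K.$$

Later, $u$ will be the current vector of average payoffs and $x$ a rounded version of it.

Start from $v^0=x$ and $V_0=I$. For $k=1,\dots,K$, let

$$V_k=\{j\in I\colon\Delta_j(v^{k-1})\le\tau_k\}.$$

Rank the elements of this nonempty set from $0$ to $|V_k|-1$ in increasing order. For $0\le a<D$, the $a$th *successor* of the element of rank $r$ is the element of rank $Dr+a$ modulo $|V_k|$. This is the generalized de Bruijn graph (Imase and Itoh [11]).

The *code* $c_k(j)$ of $j\in V_k$ is the integer in $[0,N^D)$ whose digits in base $N$ are the $D$ successors of $j$, viewed as elements of $I$. Put $c_k(j)=0$ for $j\notin V_k$, and

$$v^k=v^{k-1}+4s_{k+1}c_k.$$

The *offset* is $\theta=v^K-x$. By the choice of $M$, coordinatewise,

$$0\le v^K-v^{k-1}\le\frac{8N^Ds_k}M=\frac{\varepsilon\mu_k}{4K}.\tag{6}$$

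In particular, $0\le\theta\le\varepsilon$.

**Lemma 3.1.** *Let $1\le k\le K$. Then $\Delta_j(u+\theta)\le2s_k$ for $j\in V_k$, and $\Delta_j(u+\theta)>s_k/4$ for $j\notin V_k$. Consequently, $V_0\supset V_1\supset\dots\supset V_K$.*

**Proof.** By (5) and (6), $\operatorname{osc}(u+\theta-v^{k-1})\le2h+\mu_k/4\le s_k/4$. Apply (3). The inclusions follow since $2s_{k+1}\le s_k/4$. □

The next lemma says that the codes of level $k$ can be read from the payoffs of the moves in $V_{k+1}$.

**Lemma 3.2.** *Let $1\le k<K$ and $j,j'\in V_{k+1}$. Let $a$ be within $\delta$ of $u(j)-u(j')$, and let $z$ be the integer nearest to $a/(4s_{k+1})$. Then $c_k(j')$ is the remainder of $c_k(j)+z$ modulo $M$.*

**Proof.** Let $z'=\sum_{r=1}^kM^{k-r}(c_r(j')-c_r(j))$. By construction,

$$x(j)-x(j')-4s_{k+1}z'=v^k(j)-v^k(j').$$

The right-hand side has absolute value at most $\tau_{k+1}\le s_{k+1}$. Thus

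$$|a-4s_{k+1}z'|\le s_{k+1}+2h+\delta<2s_{k+1},$$

so that $z=z'$. Finally, $z'\equiv c_k(j')-c_k(j)$ modulo $M$, and $0\le c_k(j')<M$. □

### 3.2. Sampling.

Let $\kappa(j)$ be the largest $k$ such that $j\in V_k$, and set

$$\psi^k(j)=\beta^{\min(\kappa(j),k)-K},\qquad0\le k\le K.$$

One has $|\psi^0|\le\varepsilon$, $|\psi^K|\ge1$, and $|\psi^k|\le|\psi^{k+1}|\le\beta|\psi^k|$. Let $k^*<K$ be the largest index with $|\psi^{k^*}|<1$, and write $\psi=\psi^{k^*}$. Then $1/\beta\le|\psi|<1$.

The player aims at the mixed move $\pi=\psi/|\psi|$. It is the mixture of the uniform laws on $V_0,\dots,V_{k^*}$ with weights

$$w_0=\frac{N\beta^{-K}}{|\psi|},\qquad w_k=\frac{\varepsilon\beta^{k-1-K}|V_k|}{|\psi|}\quad(1\le k\le k^*).$$

The index $k^*$ and the weights depend only on the cardinalities $|V_k|$. Moreover, the moves to which Lemma 3.2 does not apply are rare on average:

$$\sum_{k=1}^{k^*}w_k\frac{|V_k\setminus V_{k+1}|}{|V_k|}=\frac\varepsilon\beta\sum_{j\colon1\le\kappa(j)\le k^*}\pi(j)\le\varepsilon.\tag{7}$$

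For $1\le k\le k^*$, a *walk* at level $k$ is a sequence $j_0,\dots,j_{q+1}$ in $V_k$ in which each term after the first is the $a$th successor of the previous one. The indices $a$ are independent and uniform. The walk is *clean* if $j_0,\dots,j_q\in V_{k+1}$. The *entry point* of level $k$ is the smallest $j_0\in V_k$ that maximizes the probability of a clean walk.

The *sampling procedure* uses only the cardinalities $|V_k|$, the entry points, and their codes. It draws $k$ with probability $w_k$. If $k=0$, it plays uniformly on $I$. Otherwise it follows a walk from the entry point. For $r=1,\dots,q$, it compares $(j_{r-1},j_r)$ and deduces the code of $j_r$ by the formula of Lemma 3.2. It then plays $j_{q+1}$. If a decoded number is not below $N^D$, it plays $0$.

**Lemma 3.3.** *There are a random move $\hat\imath$ and an event $B$, both determined by the coins of the procedure, such that:*

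(i) *outside $B$ the procedure plays $\hat\imath$, whatever the admissible answers;*

(ii) $\mathsf P(B)\le(q+1)\varepsilon$;

(iii) *the law of $\hat\imath$ is within $\eta/4$ of $\pi$ in the $\ell^1$ norm.*

**Proof.** Let $\hat\imath$ be the end of the true walk, or the uniform draw if $k=0$. Let $B$ be the event that $k\ge1$ and the true walk is not clean. Lemma 3.2 gives (i).

The map $(r,a)\mapsto Dr+a$ is a bijection onto $\{0,\dots,D|V_k|-1\}$, so the uniform law on $V_k$ is invariant for the walk. From a uniform starting point, the walk therefore fails to be clean with probability at most $(q+1)|V_k\setminus V_{k+1}|/|V_k|$. The same bound holds from the entry point, and (7) gives (ii).

If $j_0$ has rank $r$, then $j_{q+1}$ has rank $D^{q+1}r+\xi$ modulo $|V_k|$, with $\xi$ uniform on $\{0,\dots,D^{q+1}-1\}$. Its law is within $N/D^{q+1}\le\eta/4$ of the uniform law on $V_k$. This proves (iii). □

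### 3.3. The potential.

We now show that $\pi$ is close to a smooth best reply to $u+\theta$. The reply is of the implicitly normalized polynomial type (Audibert and Bubeck [1]), here with a very small exponent.

Let $\alpha=\log\beta/\log M\le1/2$ and $f(d)=(s_K/d)^\alpha$, with $f(0)=+\infty$. Then $f(s_k)=\beta^{k-K}$ for every integer $k$. For $v\in\mathbb R^I$, let $\lambda=\lambda(v)>\max v$ be the unique solution of $\sum_jf(\lambda-v(j))=1$. It is smooth in $v$ by the implicit function theorem. Define

$$d_j=\lambda-v(j),\qquad p_j(v)=f(d_j),\qquad\Phi(v)=\lambda-\frac1{1-\alpha}\sum_jp_j(v)\,d_j.$$

**Lemma 3.4.** *One has $\nabla\Phi=p$ and, for $v\in[0,2]^I$,*

$$\max v-6\varepsilon\le\Phi(v)\le\langle p(v),v\rangle.$$

**Proof.** The function $d\mapsto d\,f(d)/(1-\alpha)$ is a primitive of $f$. Since $\sum_jp_j=1$, the terms in $\nabla\lambda$ cancel, and $\nabla\Phi=p$. Next, $\Phi(v)\le\lambda-\sum_jp_jd_j=\langle p,v\rangle$.

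Finally, $f(\lambda-\max v)\ge1/N\ge f(1)$. Thus $\lambda-\max v\le1$ and $d_j\le3$. Hence $\sum_jp_jd_j=\beta^{-K}\sum_jd_j^{1-\alpha}\le3\varepsilon$, which gives the lower bound. □

**Lemma 3.5.** $|p(u+\theta)-\pi|\le8\varepsilon$.

**Proof.** Let $v=u+\theta\in[0,2]^I$, $p=p(v)$, and $\Delta_j=\Delta_j(v)$. By Lemma 3.1, $\Delta_j\le2s_{\kappa(j)}\le s_{\kappa(j)-1}$, and this is also true if $\kappa(j)=0$. If $\kappa(j)<K$, the same lemma gives $\Delta_j\ge s_{\kappa(j)+2}$. In all cases,

$$\beta^{-1}\psi^K(j)\le\min(1,f(\Delta_j))\le\beta^2\psi^K(j).$$

Let $d=\lambda-\max v$ and $c=f(d)\le1$. Then $p_j=f(d+\Delta_j)$ lies between $2^{-\alpha}\min(c,f(\Delta_j))$ and $\min(c,f(\Delta_j))$, and $2^{-\alpha}\ge1/\beta$. The vector $z=\min(c,\psi^K)$ therefore satisfies $\beta^{-2}p\le z\le\beta^2p$. It follows that $|z-p|\le\beta^2-1\le3\varepsilon$.

Both $z$ and $\psi$ are truncations of $\psi^K$ at a constant, so one dominates the other. Hence $|z-\psi|=\big||z|-|\psi|\big|\le4\varepsilon$. It remains to note that $|\psi-\pi|=1-|\psi|\le\varepsilon$. □

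### 3.4. The automaton.

Time is divided into *cycles* of $T=T_0/\varepsilon$ stages, where $T_0$ is given by Lemma 3.6 below. In the first $T_0$ stages of a cycle, the automaton plays $0$ and performs the three steps below, with at most one comparison per stage. In each of the other stages, it runs the sampling procedure.

A cycle has *date* $n$ if it consists of the stages $n+1,\dots,n+T$. It is *late* if $n\ge2T/\delta$. For a late cycle, (2) gives $\operatorname{osc}(u_t-u_n)\le\delta$ for $n\le t\le n+T$. We describe the steps for such a cycle. In the finitely many other cycles the same program is run, with any undefined or out-of-range value replaced by a default.

*Step 1: Rounding.* The automaton cannot store $x$, so it must be able to recompute the same $x(j)$ many times. We use a shifted grid, in the spirit of Saks and Zhou [17].

Let $a_j=u_n(j)-u_n(0)$. During the cycle, every answer to $(j,0)$ is within $2\delta$ of $a_j$. For $\zeta=0,\delta,\dots,h-\delta$ in turn, the automaton makes all the comparisons $(j,0)$. It retains the first $\zeta$ for which all $N$ answers are at distance more than $4\delta$ from $\zeta+h\mathbb Z$. A value $\zeta$ can be rejected only if some $a_j$ is within $6\delta$ of $\zeta+h\mathbb Z$. This concerns at most $13N$ of the $16N$ candidates, so the search succeeds.

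All admissible answers to $(j,0)$ during the cycle now lie in the same interval of the grid. Let $x(j)$ be its left endpoint. Given $\zeta$, one comparison yields $x(j)$. Moreover,

$$\operatorname{osc}(u_t-x)\le h+5\delta\le2h\qquad(n\le t\le n+T).\tag{8}$$

Thus (5) holds throughout the cycle.

*Step 2: Thresholds.* The *margin* of $\tau\in\Gamma_k$ is $\min_j|\Delta_j(v^{k-1})-\tau|$. Some $\tau\in\Gamma_k$ has margin at least $2\mu_k$, because each $j$ excludes at most four of the $4N+1$ candidates.

The automaton examines $k=1,\dots,K$ in turn. It keeps the threshold $\tau_k$ of the previous cycle as long as its margin is at least $\mu_k$. If this first fails at level $k$, a *reset of order $k$* takes place: for $r=k,\dots,K$ successively, $\tau_r$ is replaced by an element of $\Gamma_r$ with margin at least $2\mu_r$.

*Step 3: Sampling data.* The automaton computes and stores the cardinalities $|V_k|$, the entry points, and their codes.

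**Lemma 3.6.** *These steps can be performed with $O(Kb)$ bits of memory and at most $T_0$ comparisons, where $T_0=2^{O(b)}$ does not depend on the answers.*

**Proof.** Consider a routine of level $k$ that, given $j$, returns $v^k(j)$, $c_k(j)$, $|V_k|$, and whether $j\in V_k$. At level $0$ it needs one comparison. At level $k\ge1$ it makes $D+2$ passes over $I$, calling the routine of level $k-1$ on each move. One pass finds $\max v^{k-1}$. One finds $v^{k-1}(j)$, $|V_k|$, and the rank of $j$. The other $D$ find the successors of $j$.

Each routine holds a bounded number of variables. These are integers below $M$ or bounded multiples of $\delta/M$, and so take $O(b)$ bits. The recursion has depth at most $K$. It therefore uses $O(Kb)$ bits and at most $((D+2)N)^K=2^{O(b)}$ comparisons.

Margins are found by loops over $\Gamma_k\times I$. Entry points are found by enumerating at most $ND^{q+1}$ walks, and $\log(ND^{q+1})=O(\log(N/\eta))$. All loops have lengths bounded in advance. Their counters, the thresholds, and the sampling data fit in $O(Kb)$ bits. □

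The position in the cycle takes $O(b)$ more bits. Hence $m=O(Kb)=O(D\Lambda^5)$, as required.

### 3.5. Consistency.

Let $n_0$ be the date of the first late cycle. For $n\ge n_0$, let $\theta_n$ and $\pi_n$ be the offset and the mixed move of the cycle containing stage $n+1$.

**Lemma 3.7.** *Along every play,*

$$\limsup_{n\to\infty}\frac1n\sum_{t=n_0+1}^nt\,\|\theta_t-\theta_{t-1}\|_\infty\le\varepsilon.$$

**Proof.** By (8), the vectors $x,x'$ of two consecutive late cycles satisfy $\operatorname{osc}(x'-x)\le4h<\mu_K$. After Step 2 of the first cycle, each $\tau_k$ has margin at least $\mu_k$. Suppose that the second cycle has no reset of order at most $k$. Then (3) and induction on the level show that $V_1,\dots,V_k$, hence $c_1,\dots,c_k$, are unchanged. Thus $\theta$ changes only at resets. By (6), a reset of order $k$ changes it by at most $\varepsilon\mu_k/(4K)$ in the sup norm.

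For each $k$, discard the first late reset of order $k$. This removes at most $K$ terms from the sum. Consider any other reset of order $k$, at date $t'$, and let $t<t'$ be the date of the last reset of order at most $k$. Let $x$ and $x'$ now be the vectors of these two cycles.

Between the two dates, $\tau_k$ and $c_1,\dots,c_{k-1}$ have not changed, while the margin of $\tau_k$ has fallen from at least $2\mu_k$ to less than $\mu_k$. Hence $\operatorname{osc}(x'-x)>\mu_k$. By (8) and (2),

$$\mu_k/2\le\mu_k-4h\le\operatorname{osc}(u_{t'}-u_t)\le2(t'-t)/t'.$$

This reset therefore contributes at most $t'\varepsilon\mu_k/(4K)\le\varepsilon(t'-t)/K$. For fixed $k$, the intervals $(t,t']$ are disjoint. Summing over them and over $k$ gives the result. □

**Proof of Theorem 2.3.** Let $p_n=p(u_n+\theta_n)$. One has $u_{n+1}-u_n=(g_{n+1}-u_n)/(n+1)$, and $\nabla\Phi$ is uniformly continuous on $[0,2]^I$. Hence, by Lemma 3.4 and $\theta_n\le\varepsilon$,

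$$\begin{aligned}(n+1)\Phi(u_{n+1}+\theta_n)-n\Phi(u_n+\theta_n)&=\Phi(u_n+\theta_n)+\langle p_n,g_{n+1}-u_n\rangle+o(1)\\&\le\langle p_n,g_{n+1}\rangle+\varepsilon+o(1).\end{aligned}$$

The function $\Phi$ is 1-Lipschitz for the sup norm, since its gradient is a probability vector. Summing and using Lemma 3.7, we obtain

$$\Phi(u_n+\theta_n)\le\frac1n\sum_{t=n_0}^{n-1}\langle p_t,g_{t+1}\rangle+2\varepsilon+o(1).$$

Lemmas 3.4 and 3.5 now give, along every play,

$$\max_ju_n(j)\le\frac1n\sum_{t=n_0}^{n-1}\langle\pi_t,g_{t+1}\rangle+16\varepsilon+o(1).\tag{9}$$

Let $t+1$ be a stage of a late cycle at which the sampling procedure is used. With the notation of Lemma 3.3,

$$g_{t+1}(i_{t+1})\ge g_{t+1}(\hat\imath)-\mathbf 1_B.$$

Condition on $l_{t+1}$ and on the whole past, including the state of the automaton. The right-hand side then has expectation at least $\langle\pi_t,g_{t+1}\rangle-\eta/4-(q+1)\varepsilon$. The remaining stages have density $\varepsilon$. By (9) and the strong law for bounded martingale differences,

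$$\limsup_ne_n\le\eta/4+(q+18)\varepsilon\le\eta\quad\text{a.s.}\qquad\square$$

## 4. Lower bounds: A hidden set of good moves.

### 4.1. Framework.

Consider the game (4). Before play, the opponent draws a set $G$ of *good* moves, including each move independently with probability $\rho$. At each stage he *punishes* some moves, gives payoff $1$ to the unpunished good moves, and gives $0$ to all the others. Opponents of this kind, who punish recently played moves, are used by Peng and Rubinstein [15]. If $G\neq\varnothing$ and at most $P$ moves are punished at each stage, averaging over $G$ gives

$$\max_ju_n(j)\ge1-P/|G|.\tag{10}$$

Time is divided into *blocks* of $T$ stages. Nothing is punished in the blocks of date $n<2^{b+1}T$. Fix a block of date $n\ge2^{b+1}T$, and suppose that the opponent's strategy has been defined up to that date.

Let $\sigma$ be the state of the automaton at the start of the block, and let $\omega$ be its coins during the block. Define the *table*

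$$A(j)=\lfloor2^bu_n(j)\rfloor\in\{0,\dots,2^b\}.$$

It vanishes outside $G$. The law of $(G,\sigma,A)$ is already determined, and $\omega$ is independent of this triple.

We may assume that exactly $q$ comparisons are made at each stage. By (2), if the $r$th comparison of the block is $(i,j)$, its answer has the form

$$2^{-b}\big(A(i)-A(j)+\varphi_r\big),\qquad\varphi_r\in\{-4,\dots,4\}.\tag{11}$$

Also by (2), the choice $\varphi_r=0$ is always admissible.

List, in order of occurrence, the two moves named in each comparison and the move played at each stage. This gives a sequence of $Q=(2q+1)T$ *visits*. Let $S$ be the set of good moves visited.

For any table $A'$, let $\mathrm{Run}(\sigma,\omega,\varphi,A')$ be the sequence of visits obtained when the answers are given by (11) with $A'$ in place of $A$. (The automaton is extended arbitrarily to answers that cannot occur.) The $t$th visit depends on $A'$ only through its values at the earlier visits.

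### 4.2. Precision.

**Proof of Theorem 2.6.** Take $T=40m$ and $\rho=1/(1000q2^b)$. In the blocks considered above, use the error rule $\varphi=0$ and punish the moves already played in the current block. The total payoff of the player in such a block is at most $|S|$.

Fix $\omega$. The first $4m$ distinct good moves visited are determined by $\sigma$, the positions of their first visits, and their values in $A$. Each possible list consists of good moves with probability $\rho^{4m}$. Since $Q\le120qm$,

$$\mathsf P(|S|\ge4m)\le2^m\binom Q{4m}(2^{b+1}\rho)^{4m}\le2^m\left(\frac{60e}{1000}\right)^{4m}\le\frac1{100}.$$

The expected payoff per stage in the block is thus at most $0.11$.

On the other hand, $\rho N\ge1000m$, so $|G|\ge400m$ with probability at least $0.99$. By (10) with $P=T$, $\mathsf E(\max_ju_n(j))\ge0.89$. □

### 4.3. Counting the visited sets.

At high precision the player can find many good moves, as §3 shows. We prove that, nevertheless, the number of sets $S$ he is likely to produce is small. The proof reveals in advance the moves that are likely to be good, an idea related to presampling (Unruh [19]).

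From now on, assume the hypotheses of Theorem 2.4 and take

$$T=\lceil N^{1-\gamma}\rceil,\qquad\rho=N^{-\gamma/2},\qquad F=100bQ,\qquad W=(2^{11}b)^Q.$$

Then $m\le T\le Q$. For large $N$, we also have $25\rho\le(N+1)^{-\gamma/3}$.

**Proposition 4.1.** *There is a family $\mathcal S$ of subsets of $I$, each of cardinality at most $Q$, that is a function of $(G,A)$ and satisfies*

$$|\mathcal S|\le2^mW^{1+6/\gamma},\qquad\mathsf P(S\in\mathcal S)\ge0.99.$$

A *script* is a triple $(\varphi,Y,J)$ with

$$\varphi\in\{-4,\dots,4\}^{qT},\qquad Y\subset\{1,\dots,F\},\qquad J\subset\{1,\dots,Q\},\qquad|Y|+|J|\le Q.$$

There are at most $3^Q(eF/Q)^Q2^Q\le W$ scripts.

Given $\omega$ and a script, we define an *exploration* of $(G,\sigma,A)$. To *test* $j$ is to reveal whether $j\in G$. To *open* a good move $j$ is to reveal $A(j)$. At any time, $Z$ is the set of opened moves, and $A_Z$ is the table equal to $A$ on $Z$ and to $0$ elsewhere. We write $H$ for the event that $(G,\sigma,A)$ agrees with all the facts revealed so far.

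The exploration first reveals $\sigma$ and then repeats the following.

(a) If some untested move $j$ satisfies $\mathsf P(j\in G\mid H)\ge25\rho$, test the smallest one. If it is good, call it a *find*. At the $F$th find, stop with *overflow*. Open an earlier find if and only if its serial number belongs to $Y$.

(b) If there is no such move and all elements of $J$ have been used, stop *normally*, with output $Z$.

(c) Otherwise, use the smallest unused $t\in J$. Let $j$ be the $t$th visit of $\mathrm{Run}(\sigma,\omega,\varphi,A_Z)$. If $j$ has already been tested, abort. If not, test it, and abort if it is not good. If it is good, open it and call it a *jump*.

For fixed $\omega$ and a fixed script, each operation is determined by the facts already revealed. Therefore $H$ is exactly the event that the exploration has produced its current history, and the next test, of a move $j$, succeeds with conditional probability $\mathsf P(j\in G\mid H)$.

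**Lemma 4.2.** *For every realization of the block, there is a script whose exploration either overflows or stops normally with output $S$.*

**Proof.** Take the actual $\varphi$, and build $Y$ and $J$ along the exploration. Open a find if and only if it belongs to $S$. When (a) does not apply, stop if $Z=S$. If $Z\ne S$, add to $J$ the position $t$ of the first actual visit to $S\setminus Z$.

Before position $t$, the actual run visits only moves in $Z$ or outside $G$, where $A$ and $A_Z$ agree. So the $t$th visit of $\mathrm{Run}(\sigma,\omega,\varphi,A_Z)$ is the actual one, and it is good. It is untested, since every tested element of $S$ has been opened. Hence there is no abort.

The successive positions $t$ increase, because $Z$ grows. Finally, $|Y|+|J|\le|S|\le Q$. □

**Lemma 4.3.** *Fix $\omega$ and a script. The probability of a normal stop is at most $(25\rho)^{|J|}$. The probability of overflow is at most $2e^{-25bQ}$.*

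**Proof.** A normal stop requires $|J|$ successful tests of type (c). Each has conditional probability less than $25\rho$, since (a) did not apply. This proves the first bound.

Let $R=\lceil2F/(25\rho)\rceil\le3F/(25\rho)$. Each test of type (a) succeeds with conditional probability at least $25\rho$. By comparison with a binomial variable and Chernoff's bound, the probability that $R$ such tests are made and yield fewer than $F$ finds is at most $e^{-F/4}=e^{-25bQ}$.

A history that overflows within $R$ tests of type (a) is determined by $\sigma$, by the set of those tests that succeeded, and by at most $Q$ opened values. Each such history asserts that $F$ specified moves are good, and so has probability at most $\rho^F$. Their total probability is at most

$$2^m(2^b+1)^Q\binom RF\rho^F\le e^{3bQ}\left(\frac{3e}{25}\right)^F\le e^{3bQ-F}\le e^{-25bQ}.\qquad\square$$

**Proof of Proposition 4.1.** Let $r=6\log W/(\gamma\log(N+1))$, so that $(25\rho)^r\le W^{-2}$. Condition on $\omega$ and apply Lemma 4.3 to every script. Outside an event of probability at most

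$$2We^{-25bQ}+W^{-1}\le2e^{-17}+2^{-11}<0.01,$$

no script overflows, and no script with $|J|>r$ stops normally. By Lemma 4.2, $S$ is then the output of an exploration with at most $r$ jumps.

Given $(G,A)$, let $\mathcal S$ be the family of outputs of all explorations that stop normally with at most $r$ jumps. Here the coins and the script are arbitrary, and $\sigma$ ranges over the states having positive probability given $(G,A)$.

The coins and $\varphi$ enter an exploration only through the names of its jumps. So, given $(G,A)$, the output is determined by $\sigma$, by $Y$, and by the sequence of jumps. Hence $|\mathcal S|\le2^mW(N+1)^r=2^mW^{1+6/\gamma}$. □

### 4.4. Number of comparisons.

The opponent does not see the state or the coins, but he knows $G$ and $A$, hence $\mathcal S$. He applies to this family a version of the halving method (see Littlestone [13]).

**Proof of Theorem 2.4.** At a given stage of the block, call a member of $\mathcal S$ *alive* if it contains all the good moves played earlier in the block. The opponent punishes the moves that belong to at least a fraction $N^{-\gamma/4}$ of the alive sets. If no set is alive, he punishes nothing. This defines his strategy block after block.

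Each set has at most $Q$ elements, and $q\le\log N$. So the number of punished moves is at most

$$QN^{\gamma/4}\le6N^{1-3\gamma/4}\log N.$$

With probability tending to one as $N\to\infty$, $|G|\ge N^{1-\gamma/2}/2$. For large $N$, (10) thus gives $\mathsf E(\max_ju_n(j))\ge0.97$ for all $n\ge1$.

Suppose that $S\in\mathcal S$. Then $S$ stays alive to the end of the block. Whenever the player receives payoff $1$, he has played an unpunished good move, and the number of alive sets is multiplied by less than $N^{-\gamma/4}$. His total payoff in the block is therefore at most $4\log|\mathcal S|/(\gamma\log N)$.

Since $b\ge2$, one has $\log W\le36qT\log b$. Hence

$$\log|\mathcal S|\le T+\frac7\gamma\log W\le\frac{253}\gamma\,qT\log b.$$

The total payoff is thus at most $1012\,Tq\log b/(\gamma^2\log N)\le0.21T$. By Proposition 4.1, the expected payoff per stage is at most $0.22$ in all but finitely many blocks. Hence $\liminf_n\mathsf E(e_n)\ge0.97-0.22=3/4$. □

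## 5. Concluding remarks.

The aim of §6.4 of BHS, consistency from little memory and few comparisons, can be attained. It cannot be attained with a bounded number of comparisons at moderate precision. By Theorem 2.4, if $q$ is fixed and $m\le N^{1-\gamma}$, the number of digits in each answer must be a positive power of $N$. By Theorem 2.3, a power of $N$ also suffices.

Like the definition of consistency in BHS, Theorem 2.3 concerns the long run. With polylogarithmic resources, our analysis applies only after a number of stages that is quasi-polynomial in $N$. We do not know whether a polynomial number is possible, or whether $O(\log N)$ digits, the order allowed by Theorem 2.6, are enough. The corresponding questions for conditional consistency are also left open.
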